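# Exact learning curves for minimum complexity interpolation at finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation by $N$ random features with output weights of least $\ell_p$ norm connects kernel methods ($p=2$) to convex neural networks ($p=1$, $N=\infty$). We compute the high-dimensional limit of this estimator when $p$ is equal or close to one. The target is a noisy multi-index function on the sphere, and the sample size $n$ is polynomial in the dimension $d$. The relevant parameter is $L=\min\{p/(p-1),\,2\log(N/n)\}$, which may range from order $\log d$ to $d^{1-\delta}$.

For $n\asymp d^k/L^{k-1}$, the interpolator converges to the solution of an explicit finite-dimensional convex problem, which has a sharp phase transition. In particular, basis pursuit on polynomially many random features improves on the sample size of inner product kernels by a factor of order $(\log d)^{k-1}$. Above the transition, reaching the infinite width limit takes $n\exp(\Theta(1/(p-1)))$ features. The proof replaces Gaussian comparison inequalities by a martingale decomposition of the features that the optimizer selects.

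## 1 Introduction

### 1.1 Background: Between kernel methods and convex neural networks

An inner product kernel needs order $d^k$ samples to learn the degree-$k$ component of a function on the sphere, even if that function depends on a single direction [GMMM21, XHM+22]. Convex neural networks adapt to such structure [Bac17], but no efficient algorithm is known for training them.

Celentano, Misiakiewicz and Montanari [CMM21] studied a family of estimators joining the two. Given data $(x_i,y_i)_{i\le n}$ with $x_i$ on the unit sphere $\mathbb S^{d-1}$, draw independent weights $w_1,\dots,w_N$ from $\gamma=\mathsf N(0,I_d)$ and solve
$$
\text{minimize}\ \ \|a\|_p=\Big(\frac1N\sum_{j\le N}|a_j|^p\Big)^{1/p},\qquad
\text{subj. to}\ \ \frac1N\sum_{j\le N}a_j\sigma(\langle w_j,x_i\rangle)=y_i\quad\forall i\le n. \tag{1}
$$
Here $p\in[1,2]$, and $Q=p/(p-1)$ is the conjugate exponent. We write $\hat a$ for any measurable choice of minimizer and $\hat f_N$ for its network. For $N=\infty$, averages over $j$ become integrals against $\gamma$.

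They proved that polynomially many features reproduce $\hat f_\infty$ when $p>1$ is fixed, and that the infinite width problem is NP-hard for $p=1$. In their experiments the test error decreases as $p$ decreases, and stabilizes at a width which grows as $p\to1$. For $p=1$ it does not stabilize at any width they could reach. Their theorems leave open the value of the test error, and hence what is gained by lowering $p$ or adding features.

### 1.2 The test error at finite width

We answer this question in terms of
$$
L=\min\{Q,\ 2\log(N/n)\}. \tag{2}
$$
In the window $n\asymp d^k/L^{k-1}$ we identify the limits of the predictor, of its test error and of its norm. None of the degree-$k$ component of the target is learned until $nL^{k-1}/d^k$ crosses an explicit constant. For the experiment of [CMM21], where one ReLU neuron is learned with ReLU features, the quadratic component starts to be learned at
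$$
n=\frac{(\pi-2)^2}{4}\cdot\frac{d^2}{\min\{Q,\ 2\log(N/n)\}}. \tag{3}
$$
The result includes $p=1$ and $N=nd^{\delta}$, where (1) is a linear program of polynomial size. It extends to $N=\exp(d^{1-\delta})$ for $p=1$, and to $N=\infty$ when $Q\le d^{1-\delta}$.

### 1.3 Selected features and their entropy

The optimizer puts its weight on a small fraction of the features, which are therefore far from typical. We reveal the selected features one at a time. A counting argument shows that their conditional laws have relative entropy of order $L$ with respect to $\gamma$, on average.

The Doob decomposition then writes $\hat f_N$, up to a small error, as the sum of two networks. The first has features independent of the data. The second has infinite width and controlled entropy, and the Föllmer drift splits it into a kernel function and a function of low complexity. Only the kernel function can memorize the training set.

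Each feature thus divides its entropy between memorization and alignment with the target. This gives a lower bound on the norm of any interpolator in terms of its test error. An explicit construction attains the bound.

## 2 Related work

For $p=2$, the test error at polynomial scalings is known for kernels [GMMM21, XHM+22] and for random features [MMM22, HLM24]. These analyses use the closed form of the estimator. For other penalties, exact asymptotics are available when $n\asymp N\asymp d$ [LS22, BPOD22], where only the linear part of the target is learned. Chen, Long and Wu [CLW23] give error rates for learning a ball of the infinite width class with random features, for $p>1$.

In linear regression with Gaussian covariates, minimum $\ell_1$ and $\ell_p$ interpolation were analyzed through Gordon's inequality in [KZSS21, WDY22, DRSY22]. Recent work removes Gaussianity for $p>1$, assuming independent sub-Gaussian coordinates [KB26, BS26]. Barzilai and Shamir [BS26] also show that benign overfitting can fail for $p=1$ with non-Gaussian covariates. These results do not apply here, since all our features are functions of the same $d$ inputs.

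We borrow several ideas. Matching a sharp uniform generalization bound with a bound on the minimum norm is the strategy of [KZSS21]. The Föllmer drift [Leh13] was applied to two-layer networks by Tzen and Raginsky [TR20]. Coupling one coordinate at a time is the method of Marton and Talagrand for transportation inequalities [Tal96]. Our construction is a Riesz product, which we control by a second moment computation familiar from high-temperature spin glasses.

## 3 The high-dimensional limit

### 3.1 Setting and limit problem

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_j$ for the $L^j$ norm under the relevant probability measure. Limits are as $d\to\infty$, and w.h.p. means with probability tending to one. Let $h_s$ be the orthonormal Hermite polynomials and $Z\sim\mathsf N(0,1)$, and set
$$
\mu_s=\mathbb E[\sigma(Z)h_s(Z)],\qquad \kappa_s=\sum_{j>s}\mu_j^2,\qquad \mathcal S=\{s:\mu_s\ne0\}.
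$$

**ACT** *(Activation)* The function $\sigma$ is Lipschitz and not a polynomial, and $\sigma'$ has bounded variation. If $s+2\in\mathcal S$ with $s\ge0$, then $s\in\mathcal S$.

**DATA** *(Multi-index target)* The samples are independent copies of $(x,y)$, where $x$ is uniform on $\mathbb S^{d-1}$ and $y=f_*(x)+\text{noise}$, with $f_*(x)=g_*(\sqrt d\,U^{\mathsf T}x)$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $g_*:\mathbb R^r\to\mathbb R$ is fixed, with polynomial growth. The noise is independent of $x$, and has a fixed centered law with all moments finite and variance $\sigma_0^2\ge0$.

**SCAL** *(Scaling)* For a fixed $\delta\in(0,1)$ and integer $m\ge1$,
$$
\delta\log d\le L\le d^{1-\delta},\qquad d^{m+\delta}\le n\le d^{m+1}L^{-\delta},\qquad \frac LQ\to\alpha,\qquad \frac{L}{2\log(N/n)}\to\beta .
$$

The ReLU satisfies ACT. By (2), $\max(\alpha,\beta)=1$. The case $p=1$ has $\alpha=0$, and the case $N=\infty$ has $\beta=0$. We put
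$$
\kappa=\kappa_m,\qquad R=\sqrt{n/(\kappa L)},\qquad \mathcal E(f)=\|y-f(x)\|_2 .
$$

For a symmetric tensor $T$ of order $s$ on $\mathbb R^r$, let $\mathrm{He}_T(v)$ be the Hermite polynomial with leading term $\langle T,v^{\otimes s}\rangle/\sqrt{s!}$. Expand $g_*=\sum_s\mathrm{He}_{T_s}$. With $P_s$ the projection onto spherical harmonics of degree $s$, define
$$
Y_T=P_s\big[\mathrm{He}_T(\sqrt d\,U^{\mathsf T}\cdot)\big],\qquad f_{<k}=\sum_{s<k,\ s\in\mathcal S}P_sf_* .
$$

The limit problem involves the set $\mathcal M$ of finitely supported signed measures on
$$
\mathcal D=\{(z,u)\in\mathbb R\times\mathbb R^r:\ \beta(z^2+|u|^2)\le1\}.
$$
Informally, $u=U^{\mathsf T}w/\sqrt L$ is the alignment of a feature with the target, and $z$ is its correlation with the training residuals. For $\tau\in\mathcal M$, let
$$
\mathsf C(\tau)=\int e^{\alpha(z^2+|u|^2)/2}\,d|\tau|,\qquad t(\tau)=\int z\,d\tau,\qquad M_s(\tau)=\int u^{\otimes s}d\tau .
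$$
Fix $k\ge2$ and define
$$
\mathcal N(t,M)=\inf\big\{\mathsf C(\tau):\ t(\tau)=t,\ M_k(\tau)=M,\ M_s(\tau)=0\ \text{for all } s\in\mathcal S,\ s<k\big\}.
$$
This is a norm, and it is even in each argument separately. Let $\mathcal P$ be the span of the monomials in $u$ with degree in $\mathcal S\cap[0,k)$. By finite-dimensional duality, the dual norm is
$$
\mathcal N^*(\lambda,M)=\min_{P\in\mathcal P}\ \sup_{(z,u)\in\mathcal D}\ \big|\lambda z+\langle M,u^{\otimes k}\rangle+P(u)\big|\,e^{-\alpha(z^2+|u|^2)/2}. \tag{4}
$$

For $k\in\mathcal S$, let $\rho^2=\sigma_0^2+\sum_{s>k\text{ or }s\notin\mathcal S}|T_s|^2$. Given $\psi>0$, consider
$$
\text{minimize}\ \ \mathcal N\big(t,T/\sqrt\psi\big),\qquad \text{subj. to}\ \ t\ge\sqrt{\rho^2+|T-T_k|^2}. \tag{5}
$$
No interior point is optimal, since it could be scaled down. If $\rho>0$, the feasible set is strictly convex. Hence (5) has a unique solution $(\hat t,\hat T)$, and $\hat t^{\,2}=\rho^2+|\hat T-T_k|^2$.

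### 3.2 General theorem

**Theorem 1.** *Assume ACT, DATA and SCAL, and fix $k\ge2$. The following limits hold in probability.*

*(a) If $(d/L)^{k-1}\ll n/L\ll(d/L)^k$, then $\|\hat f_N-f_{<k}\|_2\to0$.*

*(b) Suppose that $k\in\mathcal S$, $\rho>0$ and*
$$
\frac{\mu_k^2}{\kappa}\cdot\frac{nL^{k-1}}{d^k}\to\psi\in(0,\infty).
$$
*Then*
$$
\|\hat f_N-f_{<k}-Y_{\hat T}\|_2\to0,\qquad \mathcal E(\hat f_N)\to\hat t,\qquad \|\hat a\|_p/R\to\mathcal N\big(\hat t,\hat T/\sqrt\psi\big).
$$

**Remark 1.** The condition $\rho>0$ holds whenever there is noise or $g_*$ is not a polynomial. The theorem does not cover fixed $p>1$, values of $L$ of order $d$, or sample sizes near integer powers of $d$ that violate SCAL.

**Remark 2.** Take $p=1$ and $N=nd^{\delta}$, and let $k\in\mathcal S$. Part (a), applied with $k+1$, shows that degree $k$ is fully learned when $d^k/(\log d)^{k-1}\ll n\le d^k/(\log d)^{\delta}$. Kernel regression with an inner product kernel learns none of it in this range. Within the scope of the theorem, gaining a power of $d$ requires $\log N$ to be a power of $d$.

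To locate the transition, let $t_0^2=\rho^2+|T_k|^2$ and, for $\beta|u|^2\le1$,
$$
W(u)=\min_{z:\,(z,u)\in\mathcal D}\big\{e^{\alpha(z^2+|u|^2-1)/2}-|z|\big\}.
$$
Let $\|T\|_W$ be the least $\Lambda$ such that $|\langle T,u^{\otimes k}\rangle+P(u)|\le\Lambda W(u)$ for some $P\in\mathcal P$ and all such $u$. Also write $\|T\|_{\rm op}=\max_{|u|=1}|\langle T,u^{\otimes k}\rangle|$.

**Corollary 1.** *In Theorem 1(b), $\hat T=0$ if and only if $\psi\le\psi_c:=t_0^2/\|T_k\|_W^2$. For $\psi>\psi_c$ we have $\hat t<t_0$. For $k=2$, the threshold is $\psi_c=t_0^2/(4\|T_2\|_{\rm op}^2)$.*

*Proof.* Either $\alpha=1$ or $\mathcal D$ is the unit ball. In both cases, on $\mathcal D$,
$$
e^{\alpha(z^2+|u|^2-1)/2}\ge\tfrac12(1+z^2+|u|^2)\ge|z|+\tfrac12|u|^2. \tag{6}
$$
Hence $\mathsf C(\tau)\ge e^{\alpha/2}t(\tau)$, with equality for $\tau=\delta_{(1,0)}-\delta_{(-1,0)}$. In particular $\mathcal N(t_0,0)=e^{\alpha/2}t_0$, and any better feasible point has $t<t_0$.

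The inner normal to the feasible set at $(t_0,0)$ is $(1,T_k/t_0)$. This point is therefore optimal exactly when $\mathcal N^*(1,\sqrt\psi\,T_k/t_0)\le e^{-\alpha/2}$. By (4), this means $\sqrt\psi\,\|T_k\|_W\le t_0$.

Finally, $W(u)\ge|u|^2/2$ by (6), and $W(u)\le1-\sqrt{1-|u|^2}$ for $|u|\le1$. For $k=2$, these bounds force $P=0$ and give $\|T\|_W=2\|T\|_{\rm op}$. ∎

## 4 The number of features needed to reach infinite width

For fixed $p$, the approximation theorem of [CMM21] asks for more than $n^{(Q+1)/2}$ features. In our regime the correct dependence on $Q$ is $ne^{\Theta(Q)}$.

**Corollary 2.** *Suppose the infinite width problem satisfies the assumptions of Theorem 1(b), with parameter $\psi$ and solution $\hat T$.*

*(a) If $N\ge ne^{kQ}$, then $\|\hat f_N-\hat f_\infty\|_2\to0$ in probability.*

*(b) If $2\log(N/n)/Q\to\alpha\in(0,1)$ and $\alpha^{k-1}\psi\le t_0^2/(4\|T_k\|_{\rm op}^2)$, then $\|\hat f_N-\hat f_\infty\|_2\to|\hat T|$ in probability. This limit is positive when $\psi>\psi_c$.*

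*Proof.* In (a), we may assume by passing to subsequences that $\beta$ exists. Then $\beta\le1/(2k)$. For a polynomial $F$ of degree at most $k$, the maximum of $|F(s)|e^{-s^2/2}$ over $\mathbb R$ is attained on $|s|\le\sqrt{2k}$ [MS84]. Applying this on lines through the origin shows that (4) is the same at both widths.

In (b), the finite width problem has parameter $\alpha^{k-1}\psi$, and $\mathcal D$ is the unit ball. By (6), $\|T_k\|_W\le2\|T_k\|_{\rm op}$, so its limit tensor is zero by Corollary 1. ∎

For $k=2$ and $T_2\neq0$, every $\alpha<1$ fails on a nonempty interval of values of $\psi$. Thus the width $ne^{Q/2}$ is exactly where the two phase transitions merge.

## 5 Examples

### 5.1 Basis pursuit with a ridge target

Let $p=1$, $r=1$, $k=2$ and $T_2>0$. For $\psi>\psi_c$, the learned coefficient $\hat T$ is the unique root in $(0,T_2)$ of
$$
2\sqrt\psi=\frac{t}{T_2-T}+\frac{2T}{t},\qquad t=\sqrt{\rho^2+(T_2-T)^2}. \tag{7}
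$$
The right-hand side increases from $2\sqrt{\psi_c}$ to infinity, so the root exists and is unique.

To check optimality, set $z_0=1-T/(t\sqrt\psi)\in(0,1)$ and $u_0=\sqrt{1-z_0^2}$. The measure
$$
\frac{t}{1+z_0}\Big(\tfrac12\delta_{(z_0,u_0)}+\tfrac12\delta_{(z_0,-u_0)}-\delta_{(-1,0)}\Big)
$$
is feasible for $\mathcal N(t,T/\sqrt\psi)$. Its positive atoms maximize $2z_0z+u^2$ on the unit disc, and its negative atom minimizes it. By (4), the objective in (5) therefore has a subgradient proportional to $(2z_0,1/\sqrt\psi)$. Equation (7) says that this vector is an inner normal to the feasible set.

### 5.2 Learning a single ReLU neuron

Let $\sigma(t)=g_*(t)=\max(t,0)$, with no noise and $n\asymp d^2/L$. Then
$$
m=1,\qquad \kappa=t_0^2=\frac{\pi-2}{4\pi},\qquad \mu_2^2=T_2^2=\frac1{4\pi},\qquad \rho^2=\frac{\pi-3}{4\pi}.
$$
Corollary 1 gives the threshold (3), and for $p=1$ Eq. (7) gives the whole curve. The threshold improves with the width until $N=ne^{Q/2}$. For $p=1$ it keeps improving throughout our range, in agreement with the experiments of [CMM21].

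## 6 Proof of Theorem 1: Convergence to the limit predictor

We use the following standard facts; see [GMMM21] for background. The harmonics of degree $s$ have dimension $d_s\sim d^s/s!$. The projection $P_s$ has kernel $d_sG_s(\langle x,x'\rangle)$, where $G_s$ is the Gegenbauer polynomial with $G_s(1)=1$. Writing $\omega=w/|w|$,
$$
\sigma(\langle w,x\rangle)=\sum_s\mu_s(w)\sqrt{d_s}\,G_s(\langle\omega,x\rangle),\qquad
\mathbb E_x[\sigma(\langle w,x\rangle)Y(x)]=\frac{\mu_s(w)}{\sqrt{d_s}}Y(\omega) \tag{8}
$$
for every harmonic $Y$ of degree $s$. The coefficients $\mu_s(w)$ depend only on $|w|$ and satisfy $\sum_s\mu_s(w)^2\le C(1+|w|^2/d)$. They converge to $(\mu_s)$ in $\ell^2$ when $|w|/\sqrt d\to1$. If $s\notin\mathcal S$, then by ACT the part of $\sigma$ with the parity of $s$ is a polynomial of degree below $s$, so $\mu_s(w)=0$.

By hypercontractivity, any two fixed $L^j$ norms are equivalent for polynomials of bounded degree, uniformly in $d$. This holds both on the sphere and under $\gamma$.

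The density of $v=\sqrt d\,U^{\mathsf T}x$ converges to the Gaussian density and is bounded by a multiple of it. Hence $Y_T$ is a polynomial in $v$ whose coefficients converge to those of $\mathrm{He}_T$. Moreover $\|P_sf_*-Y_{T_s}\|_2\to0$, and $\|P_{>S}f_*\|_2^2\to\sum_{s>S}|T_s|^2$.

Let $\|\cdot\|_{\rm emp}$ be the root mean square over the training set. The next two propositions assume ACT, DATA and SCAL, and are proved in Appendices A and B.

**Proposition 1.** *Let $a$ be any coefficient vector, depending on the data and the features, with $\|a\|_p\le CR$ w.h.p. Suppose its network $f$ satisfies $\|y-f\|_{\rm emp}=o_P(1)$. Then there is a random $\tau\in\mathcal M$ such that*

1. $\mathsf C(\tau)\le\|a\|_p/R+o_P(1)$;
2. $\mathcal E(f)\le t(\tau)+o_P(1)$;
3. *for each fixed tensor $T$ of order $s$,*
$$
\langle f,Y_T\rangle=R\,(L/d)^{s/2}\big\{\mu_s\langle M_s(\tau),T\rangle+o_P(1)\big\}+o_P(1).
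$$

For $\xi\in\mathbb R^n$, let $\mathsf I(\xi)$ be the optimal value of (1) with responses $\xi$. It is homogeneous and subadditive. We apply $\mathsf I$ to a function by evaluating the function on the training set. Put
$$
\bar\sigma(t)=\mathbb E\,\sigma(Z+t),\qquad F_\tau(x)=\int\bar\sigma\big(\sqrt L\langle Uu,x\rangle\big)\,d\tau .
$$

**Proposition 2.** *Fix $\tau\in\mathcal M$ supported in the interior of $\mathcal D$. Let $\eta=\eta_d(x,y)$ be nonrandom functions with $\sup_d\|\eta\|_j<\infty$ for every $j$. If $\eta=0$ or $\limsup\|\eta\|_2<t(\tau)$, then*
$$
\mathsf I(RF_\tau+\eta)\le R\,\big(\mathsf C(\tau)+o_P(1)\big).
$$

*Proof of Theorem 1.* We first bound the minimum norm. The derivatives of $\bar\sigma$ are bounded, and $\bar\sigma^{(s)}(0)=\sqrt{s!}\,\mu_s$. If $M_j(\tau)=0$ for all $j\in\mathcal S$ with $j<s$, Taylor's formula gives
$$
(d/L)^{s/2}F_\tau(x)=\mu_s\langle M_s(\tau),v^{\otimes s}\rangle/\sqrt{s!}+O\big(\sqrt{L/d}\,|v|^{s+1}\big). \tag{9}
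$$
Combine (9) with Proposition 2 for $\eta=0$. For each fixed $P\in\mathcal P$, we obtain a nonrandom function $F$ such that
$$
\|F-P(v)\|_j\to0\ \text{ for all } j,\qquad \mathsf I(F)=O_P\big((d/L)^{(k-1)/2}\big)=o_P(R). \tag{10}
$$

In case (b), take a strictly feasible $(t,T)$ near $(\hat t,\hat T)$. Take a nearly optimal $\tau$ for $\mathcal N(t,\mathrm{sign}(\mu_k)T/\sqrt\psi)$. Contracting its support slightly places it in the interior of $\mathcal D$ and changes $(t,T)$ arbitrarily little.

By (9), $RF_\tau$ approximates the leading term of $\mathrm{He}_T(v)$. By ACT, the remaining terms of $\mathrm{He}_T+\sum_{s<k,\,s\in\mathcal S}\mathrm{He}_{T_s}$ form an element of $\mathcal P$. Let $F$ be the corresponding function in (10). Then $\eta=y-F-RF_\tau$ has bounded moments, and $\|\eta\|_2^2\to\rho^2+|T-T_k|^2<t^2$. Proposition 2 yields
$$
\|\hat a\|_p/R\le\mathcal N(\hat t,\hat T/\sqrt\psi)+o_P(1). \tag{11}
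$$
In case (a), use instead a multiple of $\delta_{(z,0)}-\delta_{(-z,0)}$ with $z<1$ close to one. This gives $\|\hat a\|_p/R\le e^{\alpha/2}\mathcal E(f_{<k})+o_P(1)$.

Now apply Proposition 1 to $\hat a$. Items 1 and 2 and Eq. (6) show that $\|\hat f_N\|_2=O_P(1)$.

In case (a), they also give $\mathcal E(\hat f_N)\le\mathcal E(f_{<k})+o_P(1)$. By item 3, $\hat f_N$ is asymptotically orthogonal to $P_sf_*$ for each $s\ge k$. It is exactly orthogonal to it for $s\notin\mathcal S$. Therefore
$$
\mathcal E(\hat f_N)^2=\mathcal E(f_{<k})^2+\|\hat f_N-f_{<k}\|_2^2+o_P(1),
$$
which proves (a).

In case (b), item 3 forces $M_s(\tau)=o_P(1)$ for $s\in\mathcal S$ with $s<k$. These moments can be cancelled at cost $o_P(1)$, because the moment map has a linear right inverse. Setting $T=\mathrm{sign}(\mu_k)\sqrt\psi\,M_k(\tau)$, we get
$$
\mathcal N\big(t(\tau),T/\sqrt\psi\big)\le\|\hat a\|_p/R+o_P(1). \tag{12}
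$$
Item 3 for $s\ge k$ gives, as before,
$$
\mathcal E(\hat f_N)^2=\rho^2+|T-T_k|^2+\|\hat f_N-f_{<k}-Y_T\|_2^2+o_P(1). \tag{13}
$$
By item 2 and (11)–(13), the pair $(t(\tau),T)$ is asymptotically feasible and optimal for (5). It therefore converges in probability to $(\hat t,\hat T)$. The constraint in (5) is tight at this point, so the last norm in (13) tends to zero. The other two limits follow from (11)–(13). ∎

## A The structure of interpolators

For a measure $\nu$, write $f_\nu(x)=\int\sigma(\langle w,x\rangle)\,\nu(dw)$. We write $f_b$ when $\nu$ has density $b$ with respect to $\gamma$. Let $\mathrm{cl}_K$ be the projection of $\mathbb R$ onto $[-K,K]$.

### A.1 Networks with small entropy

Put $\Delta(s,t)=\sigma(s+t)-\sigma(s)-t\sigma'(s)$. Let $\mathcal C$ be the absolutely convex hull of the functions
$$
x\mapsto\frac{\mathbb E\,\Delta(\langle B,x\rangle,\langle V,x\rangle)}{1+\mathbb E|V|^2/L},
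$$
where $(B,V)$ is any pair of random vectors with $B\sim\gamma$ and $\mathbb E|V|^2<\infty$.

**Lemma 1.** *Let $\nu$ be a probability measure with mean $\bar w$ and $H=\mathrm{KL}(\nu\|\gamma)<\infty$. Then*
$$
f_\nu=\mu_0+\mu_1\langle\bar w,\cdot\rangle+f_b+g,\qquad \|b\|_2^2\le2H-|\bar w|^2,\qquad g\in(1+2H/L)\,\mathcal C .
$$
*Also, $\nu$ and $\gamma$ can be coupled with mean square distance at most $2H$.*

*Proof.* By Föllmer's theorem [Leh13, Theorem 2 and Lemma 10], some filtered probability space carries a Brownian motion $B_t$ and an adapted drift $v_t$ such that
$$
B_1+V\sim\nu,\qquad V=\int_0^1v_t\,dt,\qquad \mathbb E\int_0^1|v_t|^2dt=2H .
$$
In particular $\mathbb EV=\bar w$ and $\mathbb E|V|^2\le2H$.

Let $b(B_1)=\mathbb E[\int_0^1\langle v_t-\bar w,dB_t\rangle\mid B_1]$. The Itô isometry gives $\|b\|_2^2\le2H-|\bar w|^2$. Together with the Clark–Ocone formula for $\sigma(\langle B_1,x\rangle)$, it also gives
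$$
f_b(x)=\mathbb E\big[\sigma'(\langle B_1,x\rangle)\langle V-\bar w,x\rangle\big].
$$
Since $\mathbb E\sigma'(Z)=\mu_1$, the remainder is $g(x)=\mathbb E\,\Delta(\langle B_1,x\rangle,\langle V,x\rangle)$. ∎

Let $\mathcal G$ be the class of sums $\pi+g$, where $\pi$ is a polynomial of degree at most $m$ with $\|\pi\|_2\le n$, and $g\in d^{\delta/30}R\,\mathcal C$.

**Lemma 2.** *Fix any function $f_0$. With probability at least $1-e^{-d}$, for all $F\in f_0+\mathcal G$ and all integers $1\le K\le n^2$,*
$$
\|\mathrm{cl}_K(y-F)\|_2\le\|\mathrm{cl}_K(y-F)\|_{\rm emp}+Kd^{-\delta/60}.
$$

*Proof.* Let $\epsilon_i$ be independent random signs, and put $X(B,V)=\sum_i\epsilon_i\Delta(\langle B,x_i\rangle,\langle V,x_i\rangle)$. Fix $B$ with $|B|\ge\sqrt d/2$, so that $\langle B,x\rangle$ has bounded density. Fix $V$, and let $q=|V|/\sqrt d$.

We have $|\Delta(s,t)|\le|t|\,\mathrm{var}(s,t)$, where $\mathrm{var}(s,t)\le C$ is the variation of $\sigma'$ on $[s-|t|,s+|t|]$. Splitting according to whether $|\langle V,x\rangle|\le q^{2/3}$ shows that $\mathbb E_x\,\mathrm{var}(\langle B,x\rangle,\langle V,x\rangle)\le Cq^{2/3}$. By Cauchy–Schwarz, $\mathbb E_x|\Delta|^j\le j!\,(Cq)^jq^{1/3}$ for $j\ge2$.

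The function $X$ is $Cn$-Lipschitz in $V$. Apply Bernstein's inequality on a $1/n$-net of $\{|V|\le n^2\}$. With probability at least $1-e^{-d}$, throughout this ball,
$$
|X(B,V)|\le C\log d\cdot|V|\big(\sqrt n\,q^{1/6}+\sqrt d\big)+C\le Cd^{-\delta/12}\log d\cdot\sqrt{nL}\,\big(1+|V|^2/L\big).
$$
The deterministic bound $|X|\le Cn|V|$ covers larger $V$, the exceptional event, and the exponentially rare case $|B|<\sqrt d/2$. Integrating over $B\sim\gamma$, we obtain
$$
\mathbb E\sup_{g\in\mathcal C}\Big|\sum_i\epsilon_ig(x_i)\Big|\le\mathbb E\sup_V\frac{|X(B,V)|}{1+|V|^2/L}\le d^{-\delta/13}\sqrt{nL}.
$$

Now fix $\pi$ and $K$. The loss $\mathrm{cl}_K(\cdot)^2$ is $2K$-Lipschitz and bounded by $K^2$. By symmetrization, contraction and McDiarmid's inequality, its population mean exceeds its empirical mean by at most
$$
CKd^{\delta/30-\delta/13}+K^2d^{-\delta/4},
$$
uniformly in $g$, except with probability $\exp(-2d^{m+\delta/2})$. The polynomials $\pi$ have a $1/d$-net in supremum norm of size $\exp(Cd^m\log d)$. A union bound over this net and over $K$ finishes the proof. ∎

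**Lemma 3.** *There is a sequence $\epsilon_d\to0$ such that the following holds w.h.p. For all $b\in L^2(\gamma)$ and $K>0$, with $h=P_{>m}f_b$ and $t=\sqrt{\kappa/n}\,\|b\|_2$,*
$$
\|h\|_2\le\epsilon_dt,\qquad \|\mathrm{cl}_K(h)\|_{\rm emp}\le t+\epsilon_dK .
$$

*Proof.* Write $h(x)=\langle b,\phi(x)\rangle_{L^2(\gamma)}$. By (8), $\|\phi(x)\|_2^2=\kappa+o(1)$, and $\|h\|_2\le\theta\|b\|_2$ with $\theta=Cd^{-(m+1)/2}$. Since $\theta\sqrt n\to0$, the first claim follows.

Let $\phi_i=\phi(x_i)$ and
$$
\Xi=\sup_{\lambda\in[-1,1]^n}\Big|\sum_{i\ne j}\lambda_i\lambda_j\langle\phi_i,\phi_j\rangle\Big|.
$$
For a uniformly random subset $I\subset\{1,\dots,n\}$, put $b_\lambda=\sum_{i\in I}\lambda_i\phi_i$. Then $\Xi\le4\,\mathbb E_I\sup_\lambda\sum_{j\notin I}|\langle\phi_j,b_\lambda\rangle|$, and $\|b_\lambda\|_2^2\le Cn+\Xi$. Symmetrization and contraction in the samples outside $I$ give
$$
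\mathbb E\,\Xi\le4n\theta\,\mathbb E\sqrt{Cn+\Xi}+8\,\mathbb E\sum_{i\in I}\Big|\Big\langle\phi_i,\sum_{j\notin I}\epsilon_j\phi_j\Big\rangle\Big|\le Cn\theta\sqrt{n+\mathbb E\,\Xi}.
$$
Hence $\mathbb E\,\Xi=o(n)$.

For $\lambda_i=\mathrm{cl}_K(h(x_i))$, we deduce that
$$
|\lambda|^2\le\sum_i\lambda_ih(x_i)\le\|b\|_2\big(\kappa|\lambda|^2+K^2o_P(n)\big)^{1/2}.
$$
This implies the second claim. ∎

### A.2 Revealing the selected features: Proof of Proposition 1

Put $\epsilon_0=(\log d)^{-1/2}$. In this section, $A\lesssim B$ means $A\le B(\log d)^C$. We work on the event $\|n^{-1}\sum_ix_ix_i^{\mathsf T}\|_{\rm op}\le C/d$, which holds w.h.p.

**Step 1. Reductions.** If $N=\infty$, replace $a$ by its values at $N'(d)$ fresh features. For $N'$ large enough, the law of large numbers shows that $\|a\|_p$ changes by $o_P(1)$, and so does $f$ in both the population and empirical norms. The parameters $L,\alpha,\beta$ are unchanged. We may therefore assume $N<\infty$.

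Treating two subsequences separately, we assume that $L=Q$ for all $d$ or that $L=2\log(N/n)$ for all $d$. In the second case $\log N\le CL$. In both cases, with $L'=L/(L-1)$,
$$
\|a\|_{L'}\le N^{1/L-1/Q}\|a\|_p\le CR. \tag{14}
$$
We will combine (14) with Hölder's inequality. By Markov's inequality, the empirical $L^L$ norm of a given function of the features is w.h.p. at most twice its population $L^L$ norm.

**Step 2. Discretization.** Let
$$
\Omega=\big\{w:\ |U^{\mathsf T}w|\le\sqrt L\log d,\ \ \big||w|-\sqrt d\big|\le\sqrt L\log d\big\},
$$
so that $\gamma(\Omega^c)\le e^{-cL\log^2d}$. Delete all features outside $\Omega$, and all those with $|a_j|\notin[1/d,\,e^{L\log^2d}]$. By (14), this changes $f$ by $o_P(1)$ uniformly in $x$.

Round each remaining $|a_j|$ to a neighboring power of $1+\epsilon_0$, independently and without bias. The mean square change in $f$, in either norm, is at most $C\epsilon_0^2\sum_j(a_j/N)^2$.

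Partition $\mathbb R^r$ into cubes of side $\epsilon_0$. Group the features into *cells* according to their rounded coefficient and the cube containing $U^{\mathsf T}w/\sqrt L$. There are $J\lesssim L$ possible cells. Delete the cells with fewer than $Ne^{-2L\log^2d}$ features. From each other cell delete a fraction at most $n^{-2}$, so that its size has at most $2\log_2n+2$ significant binary digits. These deletions change $f$ by $o(1)$ uniformly in $x$.

The list $(N_j)_{j\le J}$ of cell sizes is called the *pattern*. The logarithm of the number of possible patterns is at most $CJ\log d\lesssim L$, which is $o(d)$.

From now on $a$ and $f$ denote the modified coefficients and network, and $c=a/N$. The norms of $a$ have grown by at most a factor $1+\epsilon_0$. For some $\epsilon_1\to0$, w.h.p.,
$$
\|f-f_{\rm original}\|_2+\|y-f\|_{\rm emp}\le\epsilon_1(1+|c|). \tag{15}
$$

**Step 3. The measure $\tau$.** For each nonempty cell $j$, let $m_j$ be the sum of $|c_i|$ over the cell, and let $D_j=\log(N/N_j)$. Let $u_j$ be the point of its closed cube nearest to the origin.

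A feature falls in this cube with probability at most $e^{-L|u_j|^2/2}$. The number of cubes is $\lesssim1$, so w.h.p. $N_j\lesssim Ne^{-L|u_j|^2/2}$ for all $j$. We can then define $z_j$, with the sign of the coefficients in the cell, by
$$
z_j^2=2D_j/L-|u_j|^2+\epsilon_0,\qquad\text{and we have}\qquad \epsilon_0/2\le z_j^2\lesssim1. \tag{16}
$$
Set
$$
\tau=R^{-1}\sum_j\mathrm{sign}(z_j)\,m_j\,\delta_{(z_j,u_j)},\qquad t=t(\tau).
$$
We restrict its support to $\mathcal D$ in Step 6.

Hölder's inequality, within cells and then across cells, gives $\sum_jm_je^{D_j/Q}\le J^{1/Q}\|a\|_p$. The same holds with $(L,L')$ in place of $(Q,p)$, and $J^{1/L}\to1$. If $L\ne Q$, the support of $\tau$ is bounded, so $L/Q$ can be replaced by its limit $\alpha$. This proves item 1, and also
$$
\int e^{(z^2+|u|^2)/2}\,d|\tau|\le C. \tag{17}
$$
For $w\in\Omega$ in cell $j$, we have
$$
d_s^{-1/2}\mu_s(w)Y_T(\omega)=(L/d)^{s/2}\big\{\mu_s\langle T,u_j^{\otimes s}\rangle+o(1+|u_j|^s)\big\}.
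$$
By (8) and (17), item 3 holds for the modified network.

**Step 4. Martingale decomposition.** Fix $\epsilon>0$. We claim that w.h.p.
$$
\|\mathrm{cl}_K(y-f)\|_2\le t+\epsilon K\qquad\text{for all integers }K\in[1+|c|,\,n^2]. \tag{18}
$$

List the retained features cell by cell, in decreasing order of $\lambda_i=|c_i|/|z_i|$, and in uniformly random order within each cell. Here $i$ is the position in the list, and $z_i,u_i,D_i$ are the values for the corresponding cell. Ties between cells are broken by a fixed rule. These sequences are then determined by the pattern. Write $w_{(i)}$ for the listed features.

For each pattern, let $f_0=\sum_ic_i\sigma(\langle B_i,\cdot\rangle)$ with independent $B_i\sim\gamma$. Use Lemma 2, Fubini's theorem and a union bound over patterns. W.h.p. the data are such that, for every pattern, the conclusion of Lemma 2 holds for $f_0$ with probability at least $1-1/d$ over $(B_i)$. Fix such data, also satisfying Lemma 3.

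Suppose that, with probability at least $1/d$, (15)–(17) hold and (18) fails. Intersect this event with its most likely pattern. We get an event $E$ of probability at least $e^{-H_0}$, where $H_0\lesssim L$. We condition on $E$ and derive a contradiction.

Given the features and the rounding, a prescribed tuple of $l$ distinct indices begins the list with probability at most $\prod_{i\le l}(e^{D_i+1}/N)$. This follows from $M(M-1)\cdots(M-j+1)\ge(M/e)^j$, applied within each cell. Summing over at most $N^l$ tuples shows that, given $E$, the law of $(w_{(1)},\dots,w_{(l)})$ has density at most
$$
\exp\Big(H_0+\sum_{i\le l}(D_i+1)\Big)
$$
with respect to $\gamma^{\otimes l}$.

Let $\nu_i$ be the conditional law of $w_{(i)}$ given $E$ and the preceding features. Let $\bar w_i$ be its mean and $H_i=\mathrm{KL}(\nu_i\|\gamma)$. Convexity of the cubes gives $|\bar w_i|^2\ge L|u_i|^2$. By the chain rule for entropy, (16) and $L\epsilon_0\ge2$, for every $l\ge1$,
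$$
\sum_{i\le l}\mathbb EH_i\lesssim Ll,\qquad \sum_{i\le l}\mathbb E\big[2H_i-|\bar w_i|^2\big]\le2H_0+L\sum_{i\le l}z_i^2 .
$$

Sum these inequalities by parts against the decreasing weights $\lambda_i$ and $\lambda_i^2$. Since $|c_i|\lesssim\lambda_i\lesssim|c_i|$ and $\sum_i|c_iz_i|=Rt$, we get
$$
\sum_i|c_i|\,\mathbb EH_i\lesssim LR,\qquad \sum_ic_i^2\,\mathbb EH_i\lesssim L|c|^2,\qquad \sum_i\lambda_i\,\mathbb E\big[2H_i-|\bar w_i|^2\big]\le2H_0\lambda_1+LRt. \tag{19}
$$
Cauchy–Schwarz and $R\ge d^{\delta}/\sqrt\kappa$ then give
$$
\mathbb E\sum_i|c_i|\big(2H_i-|\bar w_i|^2\big)^{1/2}\le\sqrt{Rt\,(LRt+2H_0\lambda_1)}\le\sqrt{n/\kappa}\,\big(t+o(|c|)\big). \tag{20}
$$

At each step, optimally couple $w_{(i)}\sim\nu_i$ with a vector $B_i\sim\gamma$. The conditional law of $B_i$ given the past is always $\gamma$, so the $B_i$ are independent. By Lemma 1, $\mathbb E|w_{(i)}-B_i|^2\le2\mathbb EH_i$. Define $f_0$ using these vectors and write
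$$
f=f_0+\sum_ic_i(f_{\nu_i}-\mu_0)+\mathrm{err}.
$$
For each $x$, $\mathrm{err}(x)$ is a sum of martingale differences, so
$$
\mathbb E\,\mathrm{err}(x)^2\le C\sum_ic_i^2\,\mathbb E\langle w_{(i)}-B_i,x\rangle^2 .
$$
By (19), both $\mathbb E\|\mathrm{err}\|_2^2$ and $\mathbb E\|\mathrm{err}\|_{\rm emp}^2$ are $\lesssim|c|^2L/d$.

Apply Lemma 1 to each $\nu_i$. This gives
$$
\sum_ic_i(f_{\nu_i}-\mu_0)=\pi+g+h,\qquad h=P_{>m}f_b,
$$
where $\|b\|_2$ is at most the sum in (20). Moreover $\|\pi\|_2\le C\sum_i|c_i|\sqrt{H_i}$ and $g\in\sum_i|c_i|(1+2H_i/L)\,\mathcal C$. By (19), $\pi+g\in\mathcal G$ with probability $1-o(1)$. Since $t\le C$, Markov's inequality in (20) shows that
$$
\sqrt{\kappa/n}\,\|b\|_2\le t+\epsilon/2+o(|c|)
$$
with probability bounded away from zero.

With positive probability, these bounds and the conclusion of Lemma 2 therefore hold together. Setting $F=f_0+\pi+g$ and using (15) and Lemma 3, we then have, uniformly in $K\in[1+|c|,n^2]$,
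$$
\begin{aligned}
\|\mathrm{cl}_K(y-f)\|_2&\le\|\mathrm{cl}_K(y-F)\|_2+o(K)\le\|\mathrm{cl}_K(y-F)\|_{\rm emp}+o(K)\\
&\le\|\mathrm{cl}_K(h)\|_{\rm emp}+o(K)\le t+\epsilon/2+o(K).
\end{aligned}
$$
This contradicts the definition of $E$, and proves (18).

**Step 5. Removing the clipping.** Fix $S$, and let $\Theta(w,w')$ be the inner product of $P_{>S}\sigma(\langle w,\cdot\rangle)$ and $P_{>S}\sigma(\langle w',\cdot\rangle)$. Laplace's formula reads $G_s(q)=\mathbb E(q+i\sqrt{1-q^2}\,\xi)^s$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. It implies $\sup_{s>S}|G_s(q)|\le\mathbb E(q^2+\xi^2)^{S/2}$. Hence $\|\Theta\|_L\le C_S(L/d)^{S/2}$ by (8).

By (14), the off-diagonal terms of $\|P_{>S}f\|_2^2$ contribute $O_P(R^2\|\Theta\|_L)$. For every sufficiently large fixed $S$, it follows that
$$
\|P_{>S}f\|_2^2=(\kappa_S+o(1))\,|c|^2+o_P(1).
$$
Put $\Lambda=1+\|f\|_2$. One such choice of $S$ gives $|c|\le C\Lambda$ w.h.p. For larger $S$, hypercontractivity gives
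$$
\mathcal E(f)-\|\mathrm{cl}_K(y-f)\|_2\le\|P_{>S}f\|_2+\frac{\|y-P_{\le S}f\|_4^2}{K}\le C\sqrt{\kappa_S}\,\Lambda+\frac{C_S\Lambda^2}{K}+o_P(1).
$$
Choose $S$ large, then $K=\lceil K_1\Lambda\rceil$ with $K_1$ a large constant, then $\epsilon$ small in (18). This proves $\mathcal E(f)\le t+o_P(\Lambda)$. Since $\Lambda\le C+\mathcal E(f)$ and $t\le C$, both $\Lambda$ and $|c|$ are $O_P(1)$. Item 2 follows. By (15), items 2 and 3 also hold for the original network.

**Step 6. Concluding the proof.** The cells with $N_j\le ne^{-\epsilon_0L}$ have total mass at most $|c|\sqrt{Jne^{-\epsilon_0L}}=o_P(R)$. By (17), removing their atoms changes each fixed moment of $\tau$ by $o_P(1)$. The other atoms satisfy
$$
z_j^2+|u_j|^2\le2\log(N/n)/L+3\epsilon_0 .
$$
Contracting them by a factor $1-o(1)$ places them in $\mathcal D$ and preserves items 1–3. ∎

## B Construction of interpolators

We work on the event $\max_{i\ne j}|\langle x_i,x_j\rangle|\le d^{-1/2}\log d$, which holds w.h.p. On this event, for large fixed $s$, the matrix $(\langle x_i,x_j\rangle^s)_{i,j}$ is $I+o(1)$ in operator norm.

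### B.1 From infinite to finite width

**Lemma 4.** *(a) Fix $p'>1$. W.h.p., $\mathsf I(\xi)\le C|\xi|$ for all $\xi\in\mathbb R^n$, and $\mathsf I(f_A)\le C\|A\|_{p'}$ for all $A\in L^{p'}(\gamma)$.*

*(b) Let $A$ depend only on the data, and let $\varrho\ge0$ satisfy $\beta\varrho^2<1$. Suppose that $\|A\|_1\le1+o_P(1)$ and, for each fixed $\epsilon\in(0,1)$,*
$$
\log\|A\|_{1+\epsilon}\le\epsilon L\varrho^2/2+o_P(L).
$$
*Then $\mathsf I(f_A)\le e^{\alpha\varrho^2/2}+o_P(1)$.*

*Proof.* (a) Let $g_\lambda(w)=\sum_i\lambda_i\sigma(\langle w,x_i\rangle)$. Keeping a single Hermite component of large degree shows that $\|g_\lambda\|_2\ge c|\lambda|$. We claim that $\|g_\lambda\|_j\le C_j\|g_\lambda\|_2$ for every even $j$.

Split $\sigma=\sigma_{\le S}+\sigma_{>S}$ by Hermite degree. The low-degree part of $g_\lambda$ is controlled by hypercontractivity. Expand the $j$-th moment of the other part. The terms in which each index is repeated contribute at most $C|\lambda|^j$. If an index $i$ occurs once, the projection of $x_i$ onto the span of the other points in the term has length at most $d^{-1/3}$. The conditional expectation of $\sigma_{>S}(\langle w,x_i\rangle)$ given the other factors then has $L^2$ norm at most $Cd^{-S/3}$. These terms total at most $Cn^{j/2}d^{-S/3}|\lambda|^j$. Taking $S$ large proves the claim.

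By [Oli16, Theorem 1.1], if the linear forms of a random vector in $\mathbb R^n$ have equivalent $L^4$ and $L^2$ norms and $N/n\to\infty$, then w.h.p. the empirical second moment matrix of $N$ copies dominates half its expectation. Since $p\le2$, duality for the minimum $\ell_2$ norm gives
$$
\mathsf I(\xi)\le C\sup_{\lambda\ne0}\ \langle\lambda,\xi\rangle/\|g_\lambda\|_2 .
$$
This proves the first bound. The second follows from $\sum_i\lambda_if_A(x_i)=\int Ag_\lambda\,d\gamma$ and Hölder's inequality.

(b) Take $\varrho_1>\varrho$ with $\beta\varrho_1^2<1$. Let $\Lambda=e^{L\varrho_1^2/2}$ and $A'=A\mathbf 1_{|A|\le\Lambda}$. For small $\epsilon$,
$$
\int|A-A'|^{1+\epsilon^2}d\gamma\le\Lambda^{-\epsilon+\epsilon^2}\|A\|_{1+\epsilon}^{1+\epsilon}=o_P(1).
$$
Thus $\mathsf I(f_{A-A'})=o_P(1)$ by (a).

Use the coefficients $a_j=A'(w_j)$, or $a=A'$ if $N=\infty$. Since $\Lambda/N\to0$, Chebyshev's inequality gives $\|a\|_1\le1+o_P(1)$. Hence
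$$
\|a\|_p\le\|a\|_1^{1/p}\Lambda^{1/Q}\le e^{\alpha\varrho_1^2/2}+o_P(1).
$$
Given the data, the expected sum of squared errors on the training set, relative to $f_{A'}$, is at most $C_\epsilon(n/N)\Lambda\|A\|_{1+\epsilon}$. This tends to zero in probability for small $\epsilon$. Correct these errors by (a), and let $\varrho_1\downarrow\varrho$. ∎

### B.2 Correcting small errors

**Lemma 5.** *Let $\xi\in\mathbb R^n$ depend only on the data, with $|\xi|\le\sqrt n$ and $\max_i|\xi_i|\le d^{\delta/2}$ w.h.p. Then $\mathsf I(\xi)=O_P(L^\epsilon R)$ for every $\epsilon>0$.*

*Proof.* Write $w=(w'+w'')/\sqrt2$ with $w',w''$ independent of law $\gamma$. The function $\tilde\sigma(t)=\mathbb E\sigma((t+Z)/\sqrt2)$ has bounded derivatives of all positive orders. Choose a large $M\in\mathcal S$ and set
$$
V=\theta\sum_i\xi_i\,h_{M-1}(\langle w',x_i\rangle)\,x_i,\qquad \theta=L^{-\epsilon}\sqrt{L/n}.
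$$
With expectations over $w'$, we have $\mathbb E|V|^2\le2L^{1-2\epsilon}$ and
$$
\mathbb E\langle V,x_j\rangle^2\le2\theta^2\big(\xi_j^2+n(\log d)^2/d\big)\le d^{-\delta/2}.
$$
Let $E=\{|V|^2\le L^{1-\epsilon}\}$. Hypercontractivity gives $\mathbb E[|V|^2\mathbf 1_{E^c}]\to0$.

For a large fixed $K$, choose $c_0,\dots,c_K$ with $\sum_lc_ll^j=\mathbf 1_{j=1}$ for $0\le j\le K$. Define
$$
A_l=\mathbb E\big[\mathbf 1_E\,e^{l\langle V,w''\rangle-l^2|V|^2/2}\,\big|\,w\big],\qquad A_*=\mathbb E\big[\mathbf 1_{E^c}\langle V,w''\rangle\,\big|\,w\big].
$$
Each $A_l$ satisfies Lemma 4(b) with $\varrho=0$, and $\|A_*\|_2\to0$. Therefore $F=\sum_lc_lf_{A_l}+f_{A_*}$ has $\mathsf I(F)=O_P(1)$.

A Gaussian shift and integration by parts give, respectively,
$$
f_{A_l}(x)=\mathbb E\big[\mathbf 1_E\,\tilde\sigma(\langle w'+lV,x\rangle)\big],\qquad f_{A_*}(x)=\mathbb E\big[\mathbf 1_{E^c}\,\tilde\sigma'(\langle w',x\rangle)\langle V,x\rangle\big].
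$$
By Taylor's formula and hypercontractivity,
$$
F(x_j)=\mathbb E\big[\tilde\sigma'(\langle w',x_j\rangle)\langle V,x_j\rangle\big]+O(d^{-K\delta/4})=c_*\theta\sum_i\xi_i\langle x_i,x_j\rangle^M+O(d^{-K\delta/4}),
$$
where $c_*=\sqrt M\,2^{-M/2}\mu_M\ne0$. For large $M$ and $K$, this is $c_*\theta\xi_j+O(1/n)$. Lemma 4(a) corrects the remainder, so $\mathsf I(\theta\xi)=O_P(1)$. ∎

### B.3 A Riesz product: Proof of Proposition 2

If $\eta=0$, apply Lemma 4(b) to the density of $\mathsf N(\sqrt L\,Uu,I_d)$ for each atom of $\tau$. We now assume $t:=t(\tau)>\limsup\|\eta\|_2$.

**Step 1. The weights.** Choose $M>m$ with $\kappa\limsup\|\eta\|_2^2<t^2(\kappa-\kappa_M)$, and define
$$
\chi(q)=(\kappa-\kappa_M)^{-1/2}\sum_{m<s\le M}\mu_s\sqrt{d_s}\,G_s(q),\qquad
\vartheta=\int\sigma(\langle w,x\rangle)\chi(\langle\omega,x\rangle)\,\gamma(dw).
$$
Then $\mathbb E\chi(\langle\omega,x\rangle)^2=1$ and $\vartheta^2\to\kappa-\kappa_M$. Put
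$$
\eta_i=\eta(x_i,y_i),\qquad \chi_i(\omega)=\chi(\langle\omega,x_i\rangle),\qquad \bar\zeta=\mathbb E[\eta_i\chi_i],\qquad \zeta_i=\eta_i\chi_i-\bar\zeta .
$$
For fixed $\omega$, the variables $\zeta_i(\omega)$ are independent and centered, with all moments bounded.

For an atom $(z,u)$ of $\tau$, set $\theta=z/(Rt\vartheta)$ and $w_0=\sqrt L\,Uu$. Then $n\theta^2\le CL$, and $n\theta^2\|\eta\|_2^2\le Lz^2$ for large $d$. Define
$$
\Pi=\prod_{i\le n}(1+\theta\zeta_i),\qquad \tilde\Pi=1+P_{\ge2}\Pi,\qquad A(w)=e^{\langle w_0,w\rangle-|w_0|^2/2}\,\tilde\Pi(w-w_0).
$$
Here functions on the sphere are extended to $\mathbb R^d$ through $\omega=w/|w|$.

**Step 2. Second moments.** Let $\Gamma(\omega,\omega')=\mathbb E[\zeta_1(\omega)\zeta_1(\omega')]$. Both $\bar\zeta$ and $\Gamma(\omega,\cdot)$ have the form $\mathbb E[X\chi_1]$ with $\mathbb EX^2\le C$. Such a function is a bounded polynomial with harmonic degrees in $(m,M]$, and its component of degree $s$ has norm at most $Cd^{-s/2}$. Hence $\Gamma$ and $\bar\zeta$ have $L^j$ norms at most $C_jd^{-(m+1)/2}$. Lemma 6 below gives $\mathbb E_{\omega,\omega'}e^{cd|\Gamma|}\le2$.

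Independence of the samples gives
$$
V_s:=d_s^{-1}\,\mathbb E\|P_s(\Pi-1)\|_2^2=\mathbb E_{\omega,\omega'}\big[G_s(\langle\omega,\omega'\rangle)\,(n\theta^2\Gamma+\Gamma_2)\big],
$$
where $\Gamma_2=(1+\theta^2\Gamma)^n-1-n\theta^2\Gamma$. Since $|\Gamma_2|\le CL^2\Gamma^2e^{CL|\Gamma|}$ and $L\ll d$,
$$
V_s\le CL\,d_s^{-1}\mathbf 1_{m<s\le M}+CL^2d^{-(m+1)}d_s^{-1/2}.
$$

For $s=1$, only the part of $\Gamma_2$ that is odd in $\omega'$ contributes. Let $\Gamma^-(\omega,\omega')=\Gamma(\omega,-\omega')$. This odd part is at most
$$
CL^2\,|\Gamma-\Gamma^-|\,(|\Gamma|+|\Gamma^-|)\,e^{CL(|\Gamma|+|\Gamma^-|)}.
$$
The difference $\Gamma-\Gamma^-$ has harmonic degrees at least three. Thus the odd part has $L^2$ norm at most $CL^2d^{-5/2}$, and $V_1\le CL^2d^{-3}$.

The dimensions $d_s$ increase with $s$, and $d_s\ge cs^8$ for $d\ge10$. Hence $\sum_{s>S}d_s^{-1/2}\le C_Sd^{-S/4}$. Altogether, for $S\ge M$,
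$$
V_0+d\,V_1\le\frac{CL^2}{d^2},\qquad \sum_{s\ge2}V_s\le\frac{CL}{d^{m+1}},\qquad \sum_{s>S}V_s\le C_Sd^{-S/4}. \tag{21}
$$

**Step 3. The norm.** For each fixed $j\ge1$, we have $\mathbb E|1+\theta\zeta_1|\le1+C_j|\theta|^j$. Since $|\theta|\le Cd^{-\delta}$, it follows that $\mathbb E\|\Pi\|_1\to1$. The nonnegative variable $\|\Pi\|_1-P_0\Pi$ therefore tends to zero in probability. By (21), $\mathbb E\|P_{\le1}(\Pi-1)\|_2^2\to0$. Hence $\|A\|_1=\|\tilde\Pi\|_1=1+o_P(1)$.

Fix $\epsilon\in(0,1)$. Taylor expansion gives
$$
\mathbb E|\Pi(\omega)|^{1+\epsilon}\le\exp\Big\{\tfrac{\epsilon(1+\epsilon)}2\,n\theta^2q(\omega)+o(L)\Big\},\qquad q(\omega)=\mathbb E[\eta_1^2\chi_1(\omega)^2].
$$
The function $q$ is a bounded polynomial of bounded degree, so it is $C$-Lipschitz by Bernstein's inequality. Its mean is $\|\eta\|_2^2$. Also, $\mathbb E|P_{\le1}(\Pi-1)(\omega)|^2$ is a nonnegative quadratic polynomial in $\omega$ with mean $o(1)$. Concentration on the sphere and $L^2/d=o(L)$ now give, for every fixed $j$,
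$$
\big\|\mathbb E|\tilde\Pi|^{1+\epsilon}\big\|_j\le\exp\Big\{\tfrac{\epsilon(1+\epsilon)}2Lz^2+o(L)\Big\}.
$$

A change of variables shows that
$$
\|A\|_{1+\epsilon}^{1+\epsilon}=\int e^{\epsilon\langle w_0,w\rangle+\epsilon|w_0|^2/2}\,|\tilde\Pi|^{1+\epsilon}\,d\gamma .
$$
Take expectations, apply Hölder's inequality with $j$ arbitrarily large, and then Markov's inequality. We obtain
$$
\log\|A\|_{1+\epsilon}\le\epsilon L(z^2+|u|^2)/2+o_P(L).
$$
By Lemma 4(b),
$$
\mathsf I(f_A)\le e^{\alpha(z^2+|u|^2)/2}+o_P(1). \tag{22}
$$

**Step 4. The training values.** Let $t_i=\langle w_0,x_i\rangle$. W.h.p., $|t_i|\le d^{-\delta/3}$ and $|\eta_i|\le d^{\delta/12}$ for all $i$. Define
$$
\phi_i=P_{\ge2}\,\mathbb E\big[\sigma(\langle w,x_i\rangle+t_i)\,\big|\,\omega\big].
$$
This function of $\omega$ depends only on $\langle\omega,x_i\rangle$, and $\|\phi_i\|_4\le C$ when $|t_i|\le1$. We have $f_A(x_i)=\bar\sigma(t_i)+\langle\phi_i,\Pi\rangle$. If $\Pi_i$ denotes the product without its $i$-th factor, then
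$$
\langle\phi_i,\Pi\rangle=\theta\eta_i\langle\phi_i,\chi_i\rangle+\langle\phi_i,\Pi_i-1\rangle+\theta\eta_i\langle\phi_i\chi_i,\Pi_i-1\rangle-\theta\langle\phi_i\bar\zeta,\Pi_i\rangle. \tag{23}
$$

Let $X_{i,s}=d_s^{-1/2}P_s(\Pi_i-1)(x_i)$. These are the coefficients of $\Pi_i-1$ against the orthonormal functions $\sqrt{d_s}\,G_s(\langle\cdot,x_i\rangle)$. Since $\Pi_i$ is independent of $x_i$, we have $\mathbb EX_{i,s}^2\le V_s$.

We also need a bound that is uniform in $i$. The terms of $\Pi=\sum_I\theta^{|I|}\prod_{i\in I}\zeta_i$ are orthogonal over the data, and $|I|\le2^{|I|}$. Hence
$$
\sum_i\mathbb E\|P_s(\Pi-\Pi_i)\|_2^2\le d_sV_s',\qquad\text{and so}\qquad \mathbb E\max_i\|P_s(\Pi_i-1)\|_2^2\le4d_sV_s' .
$$
Here $V_s'$ is defined with $\sqrt2\,\theta$ in place of $\theta$, and also satisfies (21). For $s\le S$, apply Markov's inequality to this maximum and then hypercontractivity in $x_i$. For $s>S$, sum $\mathbb EX_{i,s}^2$ over $i$ and take $S$ large. For any $\epsilon>0$, we find that w.h.p.
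$$
\max_i\sum_{s\ge2}X_{i,s}^2\le d^{\epsilon}\frac{L}{d^{m+1}},\qquad \max_i\sum_{s\ge0}X_{i,s}^2\le d^{\epsilon}\frac{L^2}{d^2}.
$$

Now multiply (23) by $R$, and recall that $R\theta=O(1)$. The four terms are bounded as follows.

- The first is $\eta_iz/t+O(d^{-\delta/4})$, because $\langle\phi_i,\chi_i\rangle=\vartheta+O(|t_i|)$.
- The second is at most $CR(\sum_{s\ge2}X_{i,s}^2)^{1/2}$. Its mean square over $i$ is $O_P(n/d^{m+1})=O_P(L^{-\delta})$, and its maximum is $O_P(d^\epsilon)$.
- The third is at most $C|\eta_i|(\sum_{s\ge0}X_{i,s}^2)^{1/2}\le d^{-\delta/4}$.
- Given $x_i$, the fourth has second moment at most $C\|\phi_i\bar\zeta\|_2^2\,\|e^{CL|\Gamma|}\|_2\le Cd^{-(m+1)}$. Its sum of squares over $i$ is therefore $o_P(1)$.

**Step 5. Concluding the proof.** Integrate $Rf_A$ over the atoms of $\tau$. By Step 4, the resulting training values are $RF_\tau(x_i)+\eta_i+\xi_i$, where
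$$
|\xi|=O_P\big(\sqrt n\,L^{-\delta/4}\big),\qquad \max_i|\xi_i|\le d^{\delta/4}\quad\text{w.h.p.}
$$
Lemma 5, applied to $L^{\delta/8}\xi$ with $\epsilon=\delta/16$, gives $\mathsf I(\xi)=o_P(R)$. Together with (22) and subadditivity, this proves the proposition. ∎

## C A concentration inequality on the sphere

**Lemma 6.** *Let $F$ be a polynomial of degree at most $M$ on $\mathbb S^{d-1}$, with $\|F\|_\infty\le C$ and $\|F\|_2\le C/d$. Then $\mathbb Ee^{cd|F|}\le2$ for some $c=c(M,C)>0$.*

*Proof.* On each great circle, $F$ is a trigonometric polynomial of degree at most $M$. By Bernstein's inequality, its spherical gradient and Hessian are bounded. In particular $|\nabla F|$ is $C$-Lipschitz. The spectrum of the Laplacian gives $\|\nabla F\|_2^2\le M(M+d)\|F\|_2^2\le C/d$.

The logarithmic Sobolev inequality on the sphere implies
$$
\|g-\mathbb Eg\|_j\le C\sqrt{j/d}\;\|\nabla g\|_j
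$$
for Lipschitz $g$ and all $j\ge2$ [AS94]. Applied to $g=|\nabla F|$, it gives $\|\nabla F\|_j\le C\sqrt{j/d}$. Applied to $g=F$, it then gives $\|F\|_j\le Cj/d$. Summing the exponential series proves the claim. ∎
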